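# A Short Proof of the Minimax Lower Bound for Multi-Armed Bandits with Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the $\Omega(\sqrt{KT\log_+\frac NK})$ regret lower bound of Ito [2024] for multi-armed bandits with expert advice, with $K$ arms, $N$ experts and $T$ rounds. Existing proofs pass through an identification problem and a direct-sum argument. Ours applies the pigeonhole principle and one Cauchy–Schwarz inequality to an instance with uniformly random advice. It covers all $N\ge K\ge2$ and all $T$, with an explicit constant. A variant handles players who see the advice before acting. It recovers the theorem of Chase et al. [2025] and, for $N\ge25K\ln^2K$, removes their need for an adaptive adversary.

## 1 Introduction

This paper concerns the minimax regret for multi-armed bandits with expert advice (BwE), introduced by Auer et al. [2002]. Kale [2014] proved an upper bound of $O(\sqrt{KT\log_+(N/K)})$, where $\log_+x=\max\{\ln x,1\}$, and Seldin and Lugosi [2016] proved a lower bound of $\Omega(\sqrt{KT\log N/\log K})$. Ito [2024, Theorem 2] closed the gap for *proper* players, who commit to an expert before seeing the current advice. This is the theorem we reprove. The results of that paper on contextual linear bandits are independent of it and are not treated here.

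The known proofs of the tight bound follow Chen et al. [2024]. Ito's instance has $\Theta(K)$ blocks of experts, two arms per block, and one reference arm. Its analysis has four steps:

1. A low-regret algorithm is converted into a PAC identification algorithm.
2. The KL divergence of a mixture of product distributions is bounded.
3. A sample complexity bound for one block is deduced.
4. A simulation argument adds up this bound over the blocks.

Chase et al. [2025] use the same steps, with adaptively chosen advice, for the *classical* setting in which the advice is seen first. Cesa-Bianchi et al. [2024] treat a more restricted feedback model by a reduction to the theorem of Chen et al.

**Table 1:** Lower bounds for BwE with $N\ge K$ and large $T$.

| Player | Adversary | Reference | Bound |
|---|---|---|---|
| Proper | i.i.d. | [Ito, 2024]; **Theorem 1** | $\Omega(\sqrt{KT\log_+\frac NK})$ |
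| Classical | adaptive | [Chase et al., 2025]; **Theorem 2(i)** | $\Omega(\sqrt{KT\log_+\frac NK})$ |
| Classical | oblivious | [Seldin and Lugosi, 2016] | $\Omega(\sqrt{KT\frac{\log N}{\log K}})$ |
| Classical | i.i.d. | **Theorem 2(ii)**, for $N\ge8K\ln K$ | $\Omega(\sqrt{KT\log\frac{N}{K\ln K}})$ |

Our proof needs neither the blocks nor these four steps. Let every expert advise an independent random arm. Fewer than $K$ experts can be chosen more than $T/K$ times. So, when all losses are fair coins, some expert $j$ exceeds this budget with probability at most $K/N$. Now give the arm advised by $j$ an advantage of order $\varepsilon$. Until the budget is exceeded, the player samples that arm at most $T/K$ times by choosing $j$, and about $T/K$ times by coincidence. If $\varepsilon^2T/K$ is a small multiple of $\ln(N/K)$, these samples cannot raise a probability of $K/N$ close to one. The regret is therefore $\Omega(\varepsilon T)$.

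The ingredients have precedents. Comparing a fair instance with a planted one is the method of Auer et al. [2002]. The random-advice instance is due to Kale [2014], whose analysis by Pinsker's inequality yields at most order $\sqrt{KT}$ when all advice is visible. Cutting off a change of measure at a sampling budget goes back to Lai and Robbins [1985] and Mannor and Tsitsiklis [2004]. The closest use we know is by Simchowitz et al. [2017], who combine a cutoff with Fano's inequality to obtain a similar logarithmic factor in best-arm identification. A second moment of a likelihood ratio also appears in [Ito, 2024, Lemma 9]. Our contribution is the observation that a cutoff at $T/K$ on Kale's instance gives the tight bound directly.

Section 2 contains the whole proof. Section 3 is an extension to the classical setting and is not needed for Ito's theorem.

**Notation** We write $[n]=\{1,\dots,n\}$, $\mathbf 1[\cdot]$ for indicators, and $\mathrm{Ber}(p)$ for the Bernoulli distribution with mean $p$. We set $0\ln0=0$.

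## 2 Multi-armed bandit with expert advice

### 2.1 Problem setting

In round $t$, the player chooses an expert $J_t\in[N]$ using past observations and a random seed. The advice $e_t=(e_t(j))_{j\in[N]}\in[K]^N$ is then revealed. The player pulls $I_t=e_t(J_t)$ and observes its loss $\ell_t(I_t)\in[0,1]$. As in [Ito, 2024], the regret is

$$R_T=\max_{j\in[N]}\mathbf E\left[\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(e_t(j))\big)\right].$$

### 2.2 Construction of problem instance

Put $k=\lfloor K/2\rfloor+1$, so that $2\le k\le K$ and $k-1\le K/2\le k$. Arms outside $[k]$ have loss $1$ and are never advised. (Leaving them unused lets the argument cover $N$ close to $K$.) For $\varepsilon\in(0,1]$, define the following distributions of $(e,\ell)$.

- $\mathcal D_0$: each $e(j)$ is uniform on $[k]$ and each $\ell(i)$, $i\in[k]$, follows $\mathrm{Ber}(1/2)$, all independently.
- $\mathcal D_j$, for $j\in[N]$: the same, except that the loss of arm $e(j)$ follows $\mathrm{Ber}((1-\varepsilon)/2)$.

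Fix an algorithm. For $0\le j\le N$, let $\mathbf P_j$ and $\mathbf E_j$ refer to its run on i.i.d. draws from $\mathcal D_j$. Put $y_t=1-2\ell_t(I_t)\in\{\pm1\}$. Let $\mathcal F_t$ be generated by the seed and $(e_s,y_s)_{s\le t}$, so that $J_t$ is $\mathcal F_{t-1}$-measurable.

Let $j\in[N]$. Given $\mathcal F_{t-1}$, the advice $e_t$ has the same law under $\mathbf P_0$ and $\mathbf P_j$. Given also $e_t$, the sign $y_t$ has mean $0$ under $\mathbf P_0$ and mean $\varepsilon\mathbf 1[I_t=e_t(j)]$ under $\mathbf P_j$. Hence

$$\frac{d\mathbf P_j}{d\mathbf P_0}\bigg|_{\mathcal F_t}=\prod_{s\le t}\big(1+\varepsilon y_s\mathbf 1[I_s=e_s(j)]\big).\tag{1}$$

Since $J_t$ is chosen before $e_t$ is seen, under either measure we also have

$$\Pr[I_t=e_t(j)\mid\mathcal F_{t-1}]=\begin{cases}1&\text{if }J_t=j,\\ 1/k&\text{otherwise.}\end{cases}\tag{2}$$

### 2.3 Change of measure

Let $n_t(j)=|\{s\le t:J_s=j\}|$, which is $\mathcal F_{t-1}$-measurable, and let $A_j=\{n_T(j)>T/k\}$.

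**Lemma 1.** *For every $j\in[N]$, we have $\mathbf P_j(A_j)\le\sqrt{\mathbf P_0(A_j)}\,\exp(\varepsilon^2T/k)$.*

*Proof.* Stop the product (1) when the budget is exceeded:

$$b_t=\mathbf 1[I_t=e_t(j),\ n_t(j)\le T/k],\qquad L_t=\prod_{s\le t}(1+\varepsilon y_sb_s).$$

Under $\mathbf P_0$, the process $L_t$ is a martingale. Let $B_t\in\mathcal F_{t-1}$ be the event that $t$ is the first round with $n_t(j)>T/k$. On $B_t$, the variable $L_{t-1}$ equals the density (1) at time $t-1$. Thus $\mathbf P_j(B_t)=\mathbf E_0[L_{t-1}\mathbf 1[B_t]]=\mathbf E_0[L_T\mathbf 1[B_t]]$. Summing over $t$ and applying the Cauchy–Schwarz inequality gives

$$\mathbf P_j(A_j)=\mathbf E_0\big[L_T\mathbf 1[A_j]\big]\le\sqrt{\mathbf P_0(A_j)\,\mathbf E_0[L_T^2]}.$$

Put $a_t=\mathbf 1[J_t=j,\ n_t(j)\le T/k]+1/k$. This is $\mathcal F_{t-1}$-measurable, and $\sum_{t\le T}a_t\le2T/k$ always. By (2),

$$\mathbf E_0\big[(1+\varepsilon y_tb_t)^2\mid\mathcal F_{t-1}\big]=1+\varepsilon^2\,\mathbf E_0[b_t\mid\mathcal F_{t-1}]\le\exp(\varepsilon^2a_t).$$

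So $L_t^2\exp(-\varepsilon^2\sum_{s\le t}a_s)$ is a supermartingale starting at $1$, and $\mathbf E_0[L_T^2]\le\exp(2\varepsilon^2T/k)$. □

### 2.4 Regret lower bound

**Theorem 1.** *Let $N\ge K\ge2$ and $T\ge1$. For every algorithm in the setting of Section 2.1, there is an i.i.d. instance on which*

$$R_T\ge\frac1{150}\min\left\{T,\ \sqrt{KT\ln\frac{2N}K}\right\}.$$

*Proof.* Set $\delta=K/(2N)\le1/2$ and $\varepsilon=\min\{1,\frac12\sqrt{k\ln(1/\delta)/T}\}$. Since $\sum_jn_T(j)=T$, at most $k-1\le K/2$ of the events $A_1,\dots,A_N$ occur together. Hence some $j$ has $\mathbf P_0(A_j)\le\delta$. By Lemma 1,

$$\mathbf P_j(A_j)\le\delta^{1/2}\delta^{-1/4}\le2^{-1/4}.$$

Under $\mathbf P_j$, a round with $I_t\ne e_t(j)$ costs $\varepsilon/2$ in expectation relative to expert $j$, and other rounds cost nothing. By (2),

$$R_T\ge\frac\varepsilon2\Big(1-\frac1k\Big)\mathbf E_j[T-n_T(j)]\ge\frac{\varepsilon T}2\Big(1-\frac1k\Big)^2\big(1-\mathbf P_j(A_j)\big)\ge\frac{1-2^{-1/4}}8\,\varepsilon T.$$

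Finally, $k\ge K/2$ gives $\varepsilon T\ge\min\{T,\sqrt{KT\ln(2N/K)}\}/\sqrt8$, and $(1-2^{-1/4})/(8\sqrt8)>1/150$. □

For $T\ge K\ln(2N/K)$ the minimum is its second term, and $\ln(2N/K)\ge\ln2\cdot\log_+(N/K)$. This proves [Ito, 2024, Theorem 2] throughout the range $N\ge K$ claimed there, apart from the degenerate case $K=1$, in which the regret is zero.

## 3 Advice observed before the decision

### 3.1 Problem setting

The player now sees $e_t$ and then pulls any arm $I_t\in[K]$. The regret is defined as before. The player can now seek out arms shared by many promising experts, so (2) fails. We therefore put the budget on each expert's likelihood ratio and spread these ratios evenly over the arms. The idea of letting the advice react to past pulls is due to Chase et al. [2025], who use a different rule.

### 3.2 Construction of problem instance

An *advice rule* draws $e_t$ from a distribution determined by $(e_s,I_s,y_s)_{s<t}$. Given $e_t$, draw fresh losses as in $\mathcal D_0$ or $\mathcal D_j$, now with $k=K$. This defines $\mathbf P_0,\dots,\mathbf P_N$. All of them use the same advice rule, so (1) still holds.

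Fix $\Lambda\ge3/2$ and start with weights $w_0(j)=1$. Call expert $j$ *active* in round $t$ if $w_{t-1}(j)\le\Lambda$. Define the weights and the *load* $h_t(i)$ of arm $i$ by

$$w_t(j)=w_{t-1}(j)\big(1+\varepsilon y_t\mathbf 1[j\text{ active},\ I_t=e_t(j)]\big),\qquad h_t(i)=\sum_{j\text{ active}:\ e_t(j)=i}w_{t-1}(j).$$

Thus $w_t(j)$ equals the density (1) up to and including the first time it exceeds $\Lambda$, and is constant afterwards. It is a nonnegative $\mathbf P_0$-martingale, so the total load $W_t=\sum_ih_t(i)$ satisfies $\mathbf E_0[W_t]\le N$. Set

$$p=\min\Big\{\frac78,\frac5{2K}\Big\},\qquad\varepsilon=\min\Big\{1,\sqrt{\frac{\ln\Lambda}{100\,pT}}\Big\}.$$

### 3.3 Regret lower bound

**Lemma 2.** *If $\mathbf E_0[h_t(I_t)]\le pN$ for all $t$, then under some $\mathbf P_j$,*

$$R_T\ge\frac1{512}\min\big\{T,\sqrt{KT\ln\Lambda}\big\}.\tag{3}$$

*Proof.* The density on $\sigma(\mathcal F_{t-1},e_t)$ is the same as on $\mathcal F_{t-1}$, so

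$$\sum_{j\in[N]}\mathbf P_j\big(j\text{ active in round }t,\ I_t=e_t(j)\big)=\mathbf E_0[h_t(I_t)]\le\frac78N.\tag{4}$$

We bound the probability of becoming inactive by an entropy argument in the style of Fano's inequality. Let $f(x)=x\ln x-x+1\ge0$. For a fair sign $y$,

$$\mathbf E\big[f(x(1+\varepsilon y))\big]-f(x)=x\,\mathbf E\big[(1+\varepsilon y)\ln(1+\varepsilon y)\big]\le x\,\mathbf E\big[(1+\varepsilon y)\varepsilon y\big]=\varepsilon^2x.$$

Since $f(1)=0$, summing over rounds and experts gives

$$\sum_j\mathbf E_0[f(w_T(j))]\le\varepsilon^2\sum_t\mathbf E_0[h_t(I_t)]\le\frac{N\ln\Lambda}{100}.$$

For $x\ge3/2$ we have $f(x)\ge\frac16x\ln x$, because $\frac56\ln x-1+1/x$ is positive at $3/2$ and increasing from there. Splitting according to the first time the weight exceeds $\Lambda$, we obtain

$$\sum_j\mathbf P_j(w_T(j)>\Lambda)=\sum_j\mathbf E_0\big[w_T(j)\mathbf 1[w_T(j)>\Lambda]\big]\le\frac6{\ln\Lambda}\sum_j\mathbf E_0[f(w_T(j))]\le\frac N{16}.\tag{5}$$

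An expert that is inactive in some round has $w_T(j)>\Lambda$. Hence (4) and (5) give $\frac1N\sum_j\mathbf P_j(I_t\ne e_t(j))\ge\frac1{16}$ for every $t$. Each such round costs $\varepsilon/2$, so $R_T\ge\varepsilon T/32$ under some $\mathbf P_j$. As $100p\le256/K$, this implies (3). □

**Theorem 2.** *Let $N\ge K\ge2$ and $T\ge1$. For every algorithm in the setting of Section 3.1:*

*(i) some instance with adaptive advice satisfies (3) with $\Lambda=\frac{3N}{2K}$;*

*(ii) if $N\ge8K\ln K$, some i.i.d. instance satisfies (3) with $\Lambda=\frac N{5K\ln K}$.*

*Proof.* In both cases $\Lambda\ge3/2$. By Lemma 2, it suffices to give an advice rule with $\mathbf E_0[\max_ih_t(i)]\le pN$.

(i) Use the list scheduling rule of Graham [1966]: assign the active experts one at a time to an arm of currently smallest load. Inactive experts advise arm $1$. If the last active expert placed on an arm has weight $x\le\Lambda$, that arm had load at most $(W_t-x)/K$ just before. Every load is therefore at most $W_t/K+(1-1/K)\Lambda$, and

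$$\mathbf E_0\Big[\max_ih_t(i)\Big]\le\frac NK+\Big(1-\frac1K\Big)\frac{3N}{2K}=\frac{5K-3}{2K^2}N\le pN.$$

(ii) Use independent uniform advice. Since $e^{x/2}-1\le2x/3$ on $[0,1]$, every arm $i$ satisfies

$$\mathbf E_0\big[e^{h_t(i)/(2\Lambda)}\mid\mathcal F_{t-1}\big]=\prod_{j\text{ active}}\Big(1+\frac{e^{w_{t-1}(j)/(2\Lambda)}-1}K\Big)\le\exp\Big(\frac{2W_t}{3K\Lambda}\Big).$$

Summing over $i$ and applying Jensen's inequality gives $\mathbf E_0[\max_ih_t(i)\mid\mathcal F_{t-1}]\le2\Lambda\ln K+\frac{4W_t}{3K}$. The expectation of the right-hand side is at most $(\frac25+\frac43)\frac NK\le\frac{7N}{4K}\le pN$. □

**Remark 1.** Chase et al. [2025] conjecture that their bound also holds against an oblivious adversary. If $N\ge25K\ln^2K$, then $\Lambda\ge\sqrt{N/K}$ in part (ii), which proves the conjecture in this range. We do not address their more specific conjecture about Ito's block instance.

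## 4 Conclusion

The factor $\log(N/K)$ in the minimax regret for BwE comes from a counting fact: fewer than $K$ of the $N$ experts can each be chosen more than $T/K$ times. With random advice, one stopped change of measure turns this fact into the tight lower bound. For a classical player and an oblivious adversary, our argument loses a factor $\ln K$ inside the logarithm. It leaves open whether this loss is necessary when $N/K$ is of order $\ln K$ or smaller.
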